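# Root-n Causal Inference for Multiple Mismeasured Pollutants with Slowly Converging Calibration Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression calibration replaces mismeasured exposures with predictions from a validation study. When these predictions have $L^2$ error $\delta$, the existing double/debiased machine learning correction inherits an error of order $\delta$. This paper determines how accurate the calibration has to be. We consider a partially linear outcome model, bounded calibrated values, and Berkson errors of unknown distribution with a Gaussian component. No smoothness is required of the calibration functions or of the effect of the mismeasured confounders. When both studies sample the same population and the validation study has size $n$, the minimax error is of order $n^{-1/2}+\delta^{\Theta(\log\log(1/\delta))}$. Thus every polynomial rate of calibration, however slow, permits root-$n$ estimation and asymptotically valid Wald intervals. Under a positivity condition, with confounder interactions of order at most $\nu$, the rate $\delta=(\log n)^{-a}$ permits root-$n$ inference if and only if $a\ge\nu+2$. The estimator uses the calibrated exposures as instruments. We also determine the additional cost of an unknown shift between the study populations, and give a confidence interval whose coverage does not depend on the accuracy of the calibration.

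## 1. Introduction

Constituents of fine particulate matter occur together, so the health effect of one must be estimated with adjustment for the others. Cohort studies seldom record personal exposure to any of them. A common remedy combines a main study (MS), which records the outcome and surrogate exposures, with an external validation study (EVS), which records the surrogate and true exposures (Carroll et al., 2006). Personal monitoring is costly and the EVS is small. Flexible calibration models fitted to it therefore converge slowly.

This study is motivated by Xu et al. (2024), who combined regression calibration with double/debiased machine learning (DML) (Chernozhukov et al., 2018) to study cognitive function in the Nurses' Health Study. They proved the rate $N^{-1/2}+\delta_n$, where $N$ is the MS size and $\delta_n$ is the $L^2$ error of the nuisance estimates, which is limited by the EVS. The first-order dependence is real, since multiplying the calibrated exposure by $1+\delta_n$ divides its coefficient by $1+\delta_n$. They also restricted the regression of one calibrated exposure on the others to be linear, because a richer fit can remove all residual variation. This leaves open whether root-$n$ inference is possible with flexible calibration and nonlinear confounding, and how much accuracy it requires.

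Several approaches reduce sensitivity to nuisance estimation. Orthogonal scores for generated regressors remove the first-order error and leave a second-order remainder (Hahn and Ridder, 2013; Escanciano and Pérez-Izquierdo, 2023). Orthogonality of order $j$ relaxes the required nuisance rate to $o(n^{-1/(2j+2)})$ (Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026). For error-free confounders, Jin, Mackey and Syrgkanis (2025) attained arbitrarily high order under independent non-Gaussian treatment noise, measuring nuisance errors in correspondingly high $L^s$ norms. Lower bounds in terms of learner accuracy were introduced by Balakrishnan, Kennedy and Wasserman (2023), and developed for error-free designs by Jin and Syrgkanis (2024), Bonvini et al. (2024), Gu (2026), and Hu and Simchi-Levi (2026).

Another line of work uses moment conditions across two samples (Angrist and Krueger, 1992; Lee and Sepanski, 1995; Chen, Hong and Tamer, 2005). From this viewpoint, the MS/EVS problem is a two-sample version of partially linear instrumental variable regression. Ai and Chen (2003) developed sieve minimum distance estimation for such models, and Bennett et al. (2022) obtained debiased inference under product rate conditions. Chen, Chen and Lewis (2020) emphasized that machine learning predictions can safely serve as instruments in linear models. Our estimator builds on these ideas. To our knowledge, earlier work does not determine how accurate such instruments must be when the confounding function is nonparametric.

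In this paper, we show that the optimal error is smaller than every power of the calibration error, and we prove corresponding lower bounds. Root-$n$ inference begins at a calibration rate of $n^{-\Theta(1/\log\log n)}$, and at an explicit power of $1/\log n$ under positivity. Section 2 develops the estimator and its asymptotic distribution. Section 3 gives the minimax rates and an interval that is valid for arbitrary calibration models. Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Methods

Let $X=(X_1,X_2)$ denote the true exposures, where $X_1$ is the constituent of interest and $X_2\in\mathbb R^p$ contains the others. Let $Z\in\mathbb R^{p+1}$ denote their surrogates and $W\in\mathbb R^q$, $q\ge0$, the error-free covariates. Write $S=(Z,W)$, $V=(X_2,W)$ and $d=p+q$.

The MS consists of $N$ independent copies of $(Y,S)$. The independent EVS consists of $n\le N$ independent copies of $(X,S)$. For convenience both sizes are even. The symbols $E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm for a new EVS record, with fitted functions held fixed. We write $E_{MS}$ for a new MS record and $\mathbb E$ for expectation over the observed samples.

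Section 2.1 describes the model, Section 2.2 the estimator, and Section 2.3 its properties.

### 2.1. Partially Linear Model and Calibration Learners

As in Xu et al. (2024), the outcome follows
$$Y=X_1\beta_0+g^*(V)+\xi,\qquad E_{MS}(\xi\mid X,S)=0, \tag{1}$$
and the law of $X$ given $S$ is the same in both studies. Define
$$l=E(X_1\mid S),\qquad H=E(V\mid S),\qquad r=E_{MS}(Y\mid S),\qquad Tg=E\{g(V)\mid S\}.$$
Then $r=\beta_0l+Tg^*$. Let $w$ be the density of the EVS law of $S$ relative to its MS law.

We are given estimates $\tilde l,\tilde H,\tilde r,\tilde w$ of these four functions of $S$. They may be fitted by any method on separate data, and we condition on them. If $w$ is known, for example because the two studies sample the same population, one may take $\tilde w=w$ and $\tilde r=0$.

Fix known constants $M\ge2$, $\sigma\in(0,1]$ and an interaction order $\nu\in\{1,\dots,d\}$. Let $\mathcal F$ be the set of measurable $f:\mathbb R^\nu\to\mathbb R$ with $|f(x)|\le M(1+|x|^2)$. We assume
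$$g^*(v)=\sum_{A}g_A(v_A),\qquad g_A\in\mathcal F, \tag{2}$$
where $A$ ranges over the subsets of $\{1,\dots,d\}$ of size $\nu$. Main effects correspond to $\nu=1$, two-way interactions to $\nu=2$, and unrestricted interactions to $\nu=d$.

### 2.2. Measurement Error Correction with Calibrated Instruments

The estimator has two tuning parameters: a degree $k\ge1$ and a cell width $b$, with $1/b$ an integer.

Fix a real even kernel $\kappa$ on $\mathbb R^\nu$ whose Fourier transform is infinitely differentiable, equals 1 on $\{|\omega|\le1/2\}$, and vanishes on $\{|\omega|\ge1\}$. Put $K=k^{2/3}$, $\kappa_K(x)=K^\nu\kappa(Kx)$, and
$$\mathcal G_k=\Big\{v\mapsto\sum_A(\kappa_K*f_A)(v_A):\ f_A\in\mathcal F\Big\}.$$
Let $\Pi_k$ be the polynomials of total degree at most $k$ whose monomials each involve at most $\nu$ of the $d$ variables. Let $\Phi$ be the vector of tensor Legendre polynomials that forms an orthonormal basis of $\Pi_k$ on $[0,1]^d$.

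Split each study into halves $j=1,2$, with sample averages $\mathbb P_j^{MS}$ and $\mathbb P_j^{EVS}$. For an instrument $\psi(S)$, define
$$\hat D_j(\psi;t,g)=\mathbb P_j^{MS}\big[\tilde w\psi(Y-\tilde r)\big]-\mathbb P_j^{EVS}\big[\psi\{tX_1+g(V)-\tilde r\}\big].$$
Its population value is
$$D(\psi;t,g)=E\big[\psi\{(\beta_0-t)l+Tg^*-Tg\}\big]+E_{MS}\big[(\tilde w-w)(r-\tilde r)\psi\big]. \tag{3}$$
The algorithm is as follows:

(1) Partition $[0,1]^d$ into cubes of side $b$, and let $\bar H$ be the center of the cell containing $\tilde H$.

(2) Take $\psi=(\tilde l,\Phi(\bar H)^T)^T$. Choose $(\tilde\beta,\tilde g)$ to minimize the convex function $|\hat D_1(\psi;t,g)|$ over $[-M,M]\times\mathcal G_k$, to within $1/n$.

(3) In each cell, let $\hat m$ be the average of $\tilde l$ over the first half of the EVS, or zero if the cell is empty. Put $\hat Q=\tilde l-\hat m(\bar H)$.

(4) Solve $\hat D_2(\hat Q;t,\tilde g)=0$ for $t$. With $\hat J=\mathbb P_2^{EVS}(\hat QX_1)$, this gives
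$$\hat\beta=\hat J^{-1}\Big(\mathbb P_2^{MS}\big[\tilde w\hat Q(Y-\tilde r)\big]-\mathbb P_2^{EVS}\big[\hat Q\{\tilde g(V)-\tilde r\}\big]\Big),$$
with $\hat\beta=0$ if $\hat J=0$.

The variance is estimated by $\hat s^2=\hat J^{-2}(2\hat v_1/N+2\hat v_2/n)$. Here $\hat v_1$ and $\hat v_2$ are the second-half sample variances of $\tilde w\hat Q(Y-\tilde r)$ and $\hat Q\{\hat\beta X_1+\tilde g(V)-\tilde r\}$.

By Eq. (3), errors in $\tilde l$ and $\tilde H$ affect the strength of the instruments but not their validity. Step (2) evaluates the confounding function at the true exposures in the EVS. The rounding in Step (1) prevents Step (3) from removing all residual variation.

### 2.3. Statistical Properties of $\hat\beta$

Let $\gamma_\sigma$ be the $N(0,\sigma^2I_\nu)$ density. The positive constants $c,C$ may change between occurrences and depend only on $d,M,\sigma$ and the fixed kernel.

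*Assumption 1.* The model of Section 2.1 holds, and:

- (a) $|\beta_0|\le M$, $1/M\le w\le M$, $E_{MS}(Y^4\mid S)\le M$ and $E(X_1^4\mid S)\le M$;
- (b) $U=V-H$ is independent of $S$, with $E|U|^{\nu+7}\le M$;
- (c) each function $x\mapsto Eg_A(x+U_A)$ equals $\gamma_\sigma*F_A$ for some $F_A\in\mathcal F$;
- (d) $H$ lies in $[0,1]^d$ and has a density bounded by $M$;
- (e) $E\operatorname{Var}(l\mid H)\ge1/M$.

We say that *positivity* holds if the density of $H$ is also at least $1/M$ on $[0,1]^d$.

Assumption 1(b) is a Berkson model around an unknown calibration function. It implies that $Tg^*$ is a function of $H$, which is condition (8) of Xu et al. (2024).

Assumption 1(c) places no smoothness restriction on the effect of the mismeasured confounders. If $q=0$ and $U$ is the sum of a $N(0,\sigma^2I)$ vector and any independent vector, it holds for every $g^*$ in Eq. (2) after enlarging $M$. It does require smoothness in continuous error-free covariates. Discrete covariates can be handled by applying the results within strata.

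Assumption 1(d) allows a bounded support of any shape after rescaling. Assumption 1(e) requires the true calibrated exposure to vary apart from the calibrated confounders.

*Assumption 2.* The learners satisfy:

- (a) $|\tilde l|,|\tilde r|\le M$, $\tilde H\in[0,1]^d$, $1/M\le\tilde w\le M$, and $E_{MS}|(\tilde w-w)(\tilde r-r)|\le\rho$;
- (b) $\|\tilde l-l\|\le\delta$ and $\|\tilde H-H\|\le\delta$.

When $w$ is known, $\rho=0$. Otherwise $\rho$ may be taken as the product of the two $L^2$ errors under the MS law.

Set $\Gamma_k=\sqrt2(8dM)^k$ in general and $\Gamma_k=\sqrt M$ under positivity. Write
$$\varepsilon_k=k^{-k/4},\qquad \tau=\Gamma_k^2\,b\,k^{\nu+2}.$$
The following theorem is proved in Supplementary Materials S1 and S2.

*Theorem 1.* There is a constant $c_0\in(0,1)$ with the following property. Suppose Assumptions 1 and 2 hold, and
$$\tau\le c_0,\qquad \delta\le c_0b,\qquad nb^{4d}\ge1. \tag{4}$$

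(i) The truncation $\hat\beta_M$ of $\hat\beta$ to $[-M,M]$ satisfies
$$\mathbb E|\hat\beta_M-\beta_0|\le C(n^{-1/2}+\varepsilon_k+\rho).$$

(ii) Suppose also that $N\le Mn$ and $\operatorname{Var}(Y\mid S)\ge1/M$, and that $\tau\to0$ and $\sqrt n(\varepsilon_k+\rho)\to0$ as $n\to\infty$. Then, uniformly over these laws and learners,
$$(\hat\beta-\beta_0)/\hat s\ \xrightarrow{d}\ N(0,1),\qquad \hat s=O_P(n^{-1/2}).$$

The calibration error enters only through Eq. (4). Gaussian error makes $Tg^*$ so close to a polynomial in $H$ that a degree of order $\log n/\log\log n$ suffices. The learners need only provide useful instruments for polynomials of that degree.

## 3. Required Accuracy of the Calibration Model

### 3.1. Minimax Rates

Let
$$\mathcal R=\inf_{\check\beta}\ \sup\ \mathbb E|\check\beta-\beta_0|.$$
The supremum is over all laws and learners satisfying Assumptions 1 and 2. The estimator $\check\beta$ may use both samples, the learners, and the values of $\delta$ and $\rho$. Define $\mathcal R_+$ in the same way with positivity imposed.

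*Theorem 2.* Let $\nu\le p$. There are constants $M_0$ and $\delta_0$, depending only on $d$, such that the following holds when $M\ge M_0$ and $\max(n^{-1/2},\rho)\le\delta\le\delta_0$. With $L=\log(1/\delta)$, for every $N\ge n$,
$$c\big(n^{-1/2}+\rho+\delta^{C\log L}\big)\ \le\ \mathcal R\ \le\ C\big(n^{-1/2}+\rho+\delta^{c\log L}\big),$$
$$c\big(n^{-1/2}+\rho+e^{-C\delta^{-1/(\nu+2)}L^2}\big)\ \le\ \mathcal R_+\ \le\ C\big(n^{-1/2}+\rho+e^{-c\delta^{-1/(\nu+2)}L}\big).$$
The lower bounds hold even if the Berkson error in $X_2$ is known to be standard normal and $\operatorname{Var}(Y\mid S)\ge3/4$.

The proof is in Supplementary Materials S3 and S4. To state the consequences for inference, let
$$k_n=\lceil3\log n/\log\log n\rceil,\qquad b_k=1/\lceil\Gamma_k^2k^{\nu+2}/c_0\rceil.$$

*Corollary 1.* Suppose Assumptions 1 and 2 hold, $N\le Mn$, $\operatorname{Var}(Y\mid S)\ge1/M$ and $\rho=o(n^{-1/2})$. Take $k=k_n$ and $b=b_{k_n}/\lceil\log\log n\rceil$. The conclusion of Theorem 1(ii) holds in either of the following cases:

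(i) $\delta\le n^{-C/\log\log n}$ for a sufficiently large constant $C$;

(ii) positivity holds and $\delta=O\{(\log n)^{-(\nu+2)}\}$.

Conversely, let $\nu\le p$ and $M\ge M_0$. If $\delta\ge n^{-c/\log\log n}$ for a sufficiently small constant $c$, then $\sqrt n\,\mathcal R\to\infty$. If $\delta=(\log n)^{-a}$ with $0<a<\nu+2$, then $\mathcal R_+\ge n^{-o(1)}$.

Case (i) includes $\delta=n^{-a}$ for every $a>0$, and the tuning does not depend on $a$. Under positivity the transition is abrupt. Root-$n$ inference is possible at $a=\nu+2$, while no polynomial rate is attainable for any smaller $a$. The critical exponent is 3 for main effects and 4 for two-way interactions, for any fixed number $p\ge\nu$ of other constituents.

### 3.2. Confidence Intervals without an Accuracy Assumption

Assumption 2(b) is difficult to verify. Inverting the moment conditions, in the manner of Anderson and Rubin (1949), removes it from the coverage guarantee. Let $\psi_k$ be the instrument of Step (2) with $b=b_k$. For $\alpha\in(0,1)$ and a sufficiently large constant $C_0$, put
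$$\lambda_k=C_0\{\alpha^{-1}k^{2\nu+2}n^{-1/2}+k^\nu(\varepsilon_k+\rho)\},$$
$$I=\Big\{t\in[-M,M]:\ \inf_{g\in\mathcal G_k}|\hat D_1(\psi_k;t,g)|\le\lambda_k\text{ for all }1\le k\le k_n\Big\}.$$
By convexity $I$ is an interval. It uses the bound $\rho$ but not $\delta$.

*Theorem 3.* Suppose Assumptions 1 and 2(a) hold and $n\ge16$. Let $\delta=\max(\|\tilde l-l\|,\|\tilde H-H\|)$. With probability at least $1-\alpha$, the interval $I$ contains $\beta_0$ and has length at most $C\Gamma_k^2\lambda_k$ for every $k\le k_n$ with $\delta\le c_0b_k$.

In particular, for fixed $\alpha$ and $\rho=O(n^{-1/2})$, this length bound is $n^{-1/2+o(1)}$ in either case of Corollary 1. The proof is in Supplementary Materials S5.

## 4. Discussion

We studied how calibration error limits inference on one pollutant when the others are mismeasured confounders. Under Assumption 1, neither the first-order error of the plug-in estimator nor the usual $n^{-1/4}$ requirement is intrinsic to the MS/EVS design. Berkson error smooths the confounding function, and the EVS supplies unbiased observations of the smoothed function. An unknown difference between the study populations is more costly, since the product term $\rho$ cannot be removed.

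The results have limitations. They concern fixed $d$, bounded calibrated values and known regularity constants. Independence in Assumption 1(b) is a substantive restriction, and need not hold under classical error with non-Gaussian exposures. The exponents in the two bounds for $\mathcal R_+$ differ by a factor of order $\log(1/\delta)$. The sharpness of $\nu+2$ uses the corners of the cube, so other supports may have other exponents. We do not claim semiparametric efficiency. Finally, the constants are conservative and we report no simulations, so performance with about one hundred validation records remains to be studied.

## Supplementary Materials

### S1. Approximation and Empirical Process Bounds

Let $g^\circ(v)=\sum_A(\kappa_K*g_A)(v_A)$, which belongs to $\mathcal G_k$.

*Lemma 1.* We have $|Tg^*-Tg^\circ|\le C\varepsilon_k$. Every $g\in\mathcal G_k$ satisfies $|g(v)|\le C(1+|v|^2)$, and there is $P_g\in\Pi_k$ with
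$$|Tg^*-Tg-P_g(H)|\le C\varepsilon_k.$$

*Proof.* Suppose all derivatives of order at most $\nu+3$ of the Fourier transform of a Schwartz function $f$ have $L^1$ norm at most $B$. Fourier inversion gives $|f(y)|\le CB(1+|y|)^{-\nu-3}$, so
$$\int(1+|y|^2)|f(y)|\,dy\le CB. \tag{S1}$$

The transform of $\gamma_\sigma-\kappa_K*\gamma_\sigma$ is $e^{-\sigma^2|\omega|^2/2}\{1-\hat\kappa(\omega/K)\}$. It vanishes for $|\omega|\le K/2$, so Eq. (S1) applies with $B=Ce^{-cK^2}\le C\varepsilon_k$. By Assumptions 1(b) and 1(c),
$$Tg^*-Tg^\circ=\sum_A\{(\gamma_\sigma-\kappa_K*\gamma_\sigma)*F_A\}(H_A),$$
which proves the first claim. The growth bound follows from $\sup_{K\ge1}\int(1+|y|^2)|\kappa_K(y)|\,dy<\infty$.

For $g\in\mathcal G_k$, we have $Tg^\circ-Tg=\sum_A(\kappa_K*\bar f_A)(H_A)$, where $\bar f_A(x)=E(g_A-f_A)(x+U_A)$ is bounded in absolute value by $C(1+|x|^2)$. For a fixed direction $x\in[0,1]^\nu$, Eq. (S1) applies to $(x\cdot\nabla)^{k+1}\kappa$ with $B=C^{k+1}$. Hence the degree-$k$ Taylor polynomial of $\kappa_K*\bar f_A$ at zero has error on $[0,1]^\nu$ at most
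$$\frac{(CK)^{k+1}}{(k+1)!}\le(Ck^{-1/3})^{k+1}\le C\varepsilon_k.$$
Take $P_g$ to be the sum of these polynomials. ∎

Write $|P|_2$ for the $L^2$ norm of $P$ under Lebesgue measure on $[0,1]^d$. We use two classical inequalities.

- A univariate polynomial of degree at most $k$ satisfies $\|P'\|_{L^2[0,1]}\le Ck^2\|P\|_{L^2[0,1]}$ (Hille, Szegő and Tamarkin, 1937).
- A real polynomial of total degree at most $k$ satisfies $\sup_{[0,1]^d}|P|\le\{4d/\mathrm{vol}(F)\}^k\sup_F|P|$ for every measurable $F\subset[0,1]^d$ of positive volume (Brudnyi and Ganzburg, 1973).

The normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, and $\dim\Pi_k\le Ck^\nu$. Thus $\sup|\Phi|\le Ck^\nu$ and $\sup|\psi|\le Ck^\nu$. Since $\Pi_k$ is closed under differentiation, every $P\in\Pi_k$ satisfies, on the cube,
$$|\nabla P|_2\le Ck^2|P|_2,\qquad \sup|\nabla P|\le Ck^{\nu+2}|P|_2,\qquad \sup|\nabla^2P|\le Ck^{\nu+4}|P|_2. \tag{S2}$$

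*Lemma 2.* If $\delta\le b$ and $\tau\le1$, then every $P\in\Pi_k$ satisfies

- (a) $|P|_2\le\Gamma_k\|P(H)\|$;
- (b) $\|P(\bar H)-P(H)\|\le Cbk^{\nu+2}|P|_2$;
- (c) $E|P(\bar H)-P(H)|\le Cbk^2|P|_2$.

Moreover, $\|P(\bar H)\|\le C|P|_2$, $E|\psi|^2\le Ck^\nu$, and $|E(\psi e)|\le C\|e\|$ for every square-integrable $e(S)$.

*Proof.* Under positivity, (a) is immediate. In general, the set $\{x:|P(x)|\le\sqrt2\|P(H)\|\}$ contains $H$ with probability at least $1/2$. Its volume in the cube is therefore at least $1/(2M)$, and the Brudnyi–Ganzburg inequality gives (a).

Since $\|\bar H-H\|\le Cb$, part (b) follows from Eq. (S2). For (c), expand around $H$ and use the upper bound on its density:
$$E|P(\bar H)-P(H)|\le Cb\|\nabla P(H)\|+Cb^2\sup|\nabla^2P|\le Cbk^2(1+bk^{\nu+2})|P|_2.$$
Here $bk^{\nu+2}\le\tau\le1$.

Part (b) and the density bound give $\|P(\bar H)\|\le C|P|_2$. Hence $\|\theta^T\psi\|\le C|\theta|$ for every vector $\theta$, which implies the remaining statements. ∎

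Let $\Delta=\sup|\hat D_1(\psi;t,g)-D(\psi;t,g)|$ over $|t|\le M$ and $g\in\mathcal G_k$. Suprema and approximate minimizers may be taken over countable dense subsets, so they are measurable.

*Lemma 3.* Under Assumptions 1 and 2(a),
$$(\mathbb E\Delta^2)^{1/2}\le Cn^{-1/2}\{k^\nu+K^{\nu/2}(E|\psi|^2)^{1/2}\}.$$
The right side is always at most $Ck^{2\nu}n^{-1/2}$. Under the conditions of Lemma 2, it is at most $Ck^\nu n^{-1/2}$.

*Proof.* The terms not involving $g$ contribute at most $Ck^\nu n^{-1/2}$. For each $A$, the supremum over $f_A$ is bounded by
$$M\int(1+|x|^2)\,\big|(\mathbb P_1^{EVS}-E)\{\psi\,\kappa_K(V_A-x)\}\big|\,dx.$$
Apply Minkowski's inequality, and then the Cauchy–Schwarz inequality with the integrable weight $(1+|x|)^{-\nu-1}$. The root mean square of this integral is at most
$$Cn^{-1/2}\Big[E\Big\{|\psi|^2\int(1+|x|)^{\nu+5}\kappa_K(V_A-x)^2\,dx\Big\}\Big]^{1/2}.$$
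The inner integral is at most $CK^\nu(1+|V|)^{\nu+5}$, whose conditional expectation given $S$ is at most $CK^\nu$. ∎

### S2. Proof of Theorem 1

We first show that the estimated instruments control the error in the true calibrated outcome model.

*Lemma 4.* If $\tau\le c_0$ and $\delta\le c_0b$, with $c_0$ sufficiently small, then for all $t$ and all $g\in\mathcal G_k$,
$$|t-\beta_0|+|P_g|_2\le C\Gamma_k^2\{|D(\psi;t,g)|+\varepsilon_k+k^\nu\rho\}.$$

*Proof.* Put $f=(\beta_0-t)l+P_g(H)$. Let $\theta$ consist of $\beta_0-t$ followed by the Legendre coefficients of $P_g$. Assumption 1(e) gives $|\beta_0-t|\le\sqrt M\|f\|$. Since $l$ is bounded, also $\|P_g(H)\|\le C\|f\|$. Lemma 2(a) then yields $|\theta|\le C\Gamma_k\|f\|$. By Lemma 2(b),
$$\|\theta^T\psi-f\|\le Cbk^{\nu+2}|\theta|\le C\tau\|f\|\le\tfrac12\|f\|.$$
Consequently,
$$|\theta|\,|E(\psi f)|\ge E(\theta^T\psi f)\ge\tfrac12\|f\|^2\ge c\Gamma_k^{-2}|\theta|^2.$$
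Finally, Eq. (3) and Lemmas 1 and 2 give $|D(\psi;t,g)-E(\psi f)|\le C(\varepsilon_k+k^\nu\rho)$. ∎

**The initial fit.** By Eq. (3) and Lemmas 1 and 2, $|D(\psi;\beta_0,g^\circ)|\le C(\varepsilon_k+k^\nu\rho)$. The minimization in Step (2) therefore gives
$$|D(\psi;\tilde\beta,\tilde g)|\le2\Delta+n^{-1}+C(\varepsilon_k+k^\nu\rho).$$
Write $P=P_{\tilde g}$. Lemmas 3 and 4 imply
$$(\mathbb E|P|_2^2)^{1/2}\le C\Gamma_k^2(k^\nu n^{-1/2}+\varepsilon_k+k^\nu\rho). \tag{S3}$$

**The denominator.** Let $\bar m(\bar H)=E(\tilde l\mid\bar H)$, with $\bar m=0$ on null cells. Put $\bar Q=\tilde l-\bar m(\bar H)$ and $\eta=\|\hat Q-\bar Q\|$.

A cell of probability $p_j$ containing $n_j$ training records contributes at most $Cp_j\mathbb E\{1/(n_j+1)\}\le C/n$ to $\mathbb E\eta^2$. By Eq. (4),
$$\mathbb E\eta^2\le Cb^{-d}/n\le C\min(b^2,n^{-1/2}). \tag{S4}$$

Let $H^\circ$ be the center of the cell containing $H$. If $H^\circ\ne\bar H$, then for any $u>0$ either $H$ is within $u$ of a cell boundary or $|\tilde H-H|>u$. Taking $u=b^{1/3}\delta^{2/3}$ gives
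$$\Pr(H^\circ\ne\bar H)\le Cu/b+\delta^2/u^2\le Cc_0^{2/3}.$$
If $\delta=0$, this probability is zero. Since $\bar m(H^\circ)$ is a bounded function of $H$, Assumption 1(e) yields
$$\|\bar Q\|\ge\|l-\bar m(H^\circ)\|-Cc_0^{1/3}-\delta\ge M^{-1/2}-Cc_0^{1/3}.$$
For small $c_0$, it follows that $E(\bar Ql)\ge\|\bar Q\|^2-2M\delta\ge1/(2M)$.

On the event $\mathcal E=\{\eta\le1/(4M^2)\}$ we thus have $E(\hat QX_1)\ge1/(4M)$. Since $|\hat Q|\le2M$, Eq. (S4) and Chebyshev's inequality give
$$\Pr(\mathcal E^c)+\Pr\{\hat J<1/(8M)\}\le Cn^{-1/2}. \tag{S5}$$

**The numerator.** When $\hat J\ne0$,
$$\hat J(\hat\beta-\beta_0)=\Xi,\qquad \Xi=\hat D_2(\hat Q;\beta_0,\tilde g).$$
Given the first halves, $\Xi$ has mean $B=D(\hat Q;\beta_0,\tilde g)$ and variance $s^2\le C/n$. By Eq. (3) and Lemma 1,
$$|B|\le|E\{\hat QP(H)\}|+C(\varepsilon_k+\rho).$$
Because $E\{\bar QP(\bar H)\}=0$, Lemma 2 gives
$$|E\{\hat QP(H)\}|\le2M\,E|P(H)-P(\bar H)|+\eta\|P(\bar H)\|\le C(bk^2+\eta)|P|_2.$$
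Combining Eqs. (S3) and (S4) by the Cauchy–Schwarz inequality,
$$\mathbb E|B|\le C(\tau n^{-1/2}+\varepsilon_k+\rho). \tag{S6}$$
Part (i) follows from $\mathbb E|\Xi|\le\mathbb E|B|+Cn^{-1/2}$ and Eq. (S5).

**Asymptotic normality.** Condition on the first halves and on $\mathcal E$. Write $s^2=2v_1/N+2v_2/n$, where $v_1$ and $v_2$ are the variances of the MS and EVS summands. These summands have uniformly bounded fourth moments, by Assumption 1 and Lemma 1. Furthermore,
$$v_1\ge M^{-1}E_{MS}(\tilde w^2\hat Q^2)\ge cE\hat Q^2\ge c\{E(\hat Ql)\}^2\ge c.$$
Thus $c/n\le s^2\le C/n$. The Berry–Esseen theorem shows that $(\Xi-B)/s$ is conditionally standard normal up to a uniform error $O(n^{-1/2})$ in its distribution function.

Eq. (S6) gives $B/s\to0$ in probability. The fourth-moment bounds and the consistency of $\hat\beta$ give $\hat v_j-v_j\to0$, so $|\hat J|\hat s/s\to1$ in probability. Together with Eq. (S5), these uniform statements prove (ii). ∎

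### S3. Upper Bounds in Theorem 2 and Proof of Corollary 1

We have $\varepsilon_{k_n}=n^{-3/4+o(1)}$ and $1/b_{k_n}=n^{o(1)}$. For large $n$, therefore, $nb_k^{4d}\ge1$ for all $k\le k_n$. If $n$ is bounded or $\delta>c_0b_1$, the upper bounds hold after enlarging $C$.

Otherwise, choose the largest $k\le k_n$ with $\delta\le c_0b_k$, and apply Theorem 1(i) with $b=b_k$. If $k=k_n$, then $\varepsilon_k\le Cn^{-1/2}$. If $k<k_n$, then $\delta>c_0b_{k+1}$. This implies $k\ge cL$ in general and $k\ge c\delta^{-1/(\nu+2)}$ under positivity. Substitution into $\varepsilon_k$ gives the two upper bounds.

For the tuning in Corollary 1, $\tau\to0$ and $\sqrt n\,\varepsilon_{k_n}\to0$. In general $1/b\le n^{C/\log\log n}$, while under positivity
$$1/b\le C(\log n)^{\nu+2}/(\log\log n)^{\nu+1}.$$
Hence Eq. (4) eventually holds in both cases, and Theorem 1(ii) applies. The converse statements follow by substituting the stated values of $\delta$ into the lower bounds of Theorem 2, since the minimax risks are nondecreasing in $\delta$. ∎

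### S4. Lower Bounds in Theorem 2

It suffices to prove each of the three terms separately. Take $\delta_0$ sufficiently small, with $\delta_0\le e^{-3}$.

In all constructions, $Z_1$ is uniform on $[-1,1]$ in the MS and independent of $(Z_2,W)$. The latter is uniform on $[0,1]^d$ unless stated otherwise. The learners include
$$\tilde l=\operatorname{sign}(Z_1)/2,\qquad \tilde H=(Z_2,W),\qquad \tilde w=1.$$
The error in $X_2$ is standard normal and independent of $(X_1,S)$. Both $X_1$ and $Y$ take values $\pm1$. Their conditional means are $l$ given $S$, and $\beta_0X_1+g^*(V)$ given $(X,S)$, respectively. The latter mean will lie in $[-1/2,1/2]$, so $\operatorname{Var}(Y\mid S)\ge3/4$. We take $M_0\ge16$ large enough to bound the required Gaussian moments.

**Randomization on small cells.** We use a standard mixture device; compare Robins and Ritov (1997) and Balakrishnan et al. (2023). For an integer $m$ and $\vartheta\in[0,1)^m$, define
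$$j(S)=\lceil m|Z_1|\rceil,\qquad \zeta=(m|Z_1|+\vartheta_{j(S)})\bmod1.$$
For each fixed $\vartheta$, the variable $\zeta$ is a function of $S$. Under the MS law it is uniform and independent of $(\tilde l,\tilde H,j(S))$.

In our families of laws, $j(S)$ is uniform in each study, and the law of a record given $j(S)=j$ depends on $\vartheta$ only through $\vartheta_j$. Give the $\vartheta_j$ independent uniform priors. Conditional on distinct cell indices, the records are independent and have their prior-averaged conditional laws. The mixture of sample laws is therefore within total variation $(N+n)^2/m$ of the product of the averaged single-record laws.

Let $m\to\infty$. Suppose two families have coefficients $\beta$ and $\beta'$, and their averaged product laws are within total variation $1/2$. Le Cam's two-point inequality then bounds the minimax risk below by $|\beta-\beta'|/4$.

**The terms $n^{-1/2}$ and $\rho$.** Take $H=\tilde H$, $g^*=0$ and $\tilde r=\tilde l/2$. For $0\le e\le\delta$, let $\mathsf L_e$ be the law with
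$$w=1,\qquad l=(1+e)\tilde l,\qquad \beta_0=1/\{2(1+e)\}.$$
These laws satisfy both assumptions and positivity, and have the same MS distribution. The Kullback–Leibler divergence between the samples under $\mathsf L_e$ and $\mathsf L_0$ is at most $Cne^2$. Taking $e=cn^{-1/2}$ gives the first term.

Next let $s=\operatorname{sign}(\zeta-1/2)$, and take
$$w=1+s/2,\qquad l=(1+2\rho s)\tilde l,\qquad \beta_0=1/2.$$
Then $\|l-\tilde l\|=\rho\le\delta$ and $E_{MS}|(\tilde w-w)(\tilde r-r)|=\rho/4$, and the other conditions continue to hold. The prior averages of $w$, $wl$ and $r$ are $1$, $(1+\rho)\tilde l$ and $\tilde l/2$. The averaged laws thus coincide with $\mathsf L_\rho$ in both studies. The coefficients differ by at least $\rho/4$, which gives the second term.

**The calibration term: a localized function.** For $x\in\mathbb R^\nu$, put $u(x)=\nu^{-1}\sum_ix_i$, and let
$$\mathcal C=\{x\in[0,1]^\nu:u(x)\le a\}.$$
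For $\mathcal R$, take $a=1/(2\nu)$. For $\mathcal R_+$, take $a=c\delta^{2/(\nu+2)}\le1/(2\nu)$, with $c$ sufficiently small in terms of $\nu$. This simplex has volume $(\nu a)^\nu/\nu!\le1/2$ and diameter at most $Ca$.

For an integer $k\ge2$, let $\omega=1/(k+1)$ and $y(u)=\sin(\omega u)/\sin\omega$. Then $y$ increases from 0 to 1 on $[0,1]$, with derivative at least $1/2$. With $\mathrm{Ch}_k$ the Chebyshev polynomial of the first kind, define
$$G(x)=\mathrm{Ch}_k\{1+y(a)-y(u(x))\}\,\{y(u(x))-y_0\}.$$
The first factor is positive on $\mathcal C$, so we can choose $y_0\in[0,y(a)]$ such that $\int_{\mathcal C}G=0$. On the rest of the cube, $|G|\le1$.

For $0\le u(x)\le a/2$, the first factor is at least
$$\mathrm{Ch}_k(1+a/4)\ge\tfrac12\big(1+\sqrt{a/2}\big)^k\ge\tfrac12e^{k\sqrt a/3}.$$
The sets $\{u\le a/8\}$ and $\{3a/8\le u\le a/2\}$ each occupy a fixed fraction of $\mathcal C$. On at least one of them, $|y(u)-y_0|\ge a/16$. Hence the average $\mu$ of $|G|$ over $\mathcal C$ satisfies $\mu\ge ca\,e^{k\sqrt a/3}$.

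Put $\pi=\delta^2/(2\nu)$, and choose $k=\lceil Ca^{-1/2}L\rceil$ with $C$ large enough that
$$\pi\mu\ge4. \tag{S7}$$

**The calibration term: the true calibration function.** Take $l=\tilde l$, $w=1$ and $\tilde r=0$. Let $\tilde x$ denote the first $\nu$ coordinates of $\tilde H$. For $\mathcal R_+$ it is uniform on $[0,1]^\nu$. For $\mathcal R$ we instead make it uniform on $[0,1]^\nu\setminus\mathcal C$.

Define $\chi$ on $\mathcal C$ as one half of the difference between $\operatorname{sign}G$ and its average over $\mathcal C$. Then $|\chi|\le1$, the average of $\chi$ is zero, and the average of $\chi G$ is $\mu/2$. Put
$$t=-\tilde l-\frac{2(1-\pi)}{\pi\mu}\,G(\tilde x)\,1\{\tilde x\notin\mathcal C\}.$$
By Eq. (S7), $|t|\le1$. Given $(\tilde l,\tilde H)$, generate $x$ as follows:

- With probability $1-\pi$, set $x=\tilde x$ if $\tilde x\notin\mathcal C$, and draw $x$ uniformly from $\mathcal C$ otherwise.
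- With probability $\pi$, draw $x$ with density $1+t\chi$ relative to the uniform law on $\mathcal C$.

By construction,
$$E\{G(x)\mid\tilde l,\tilde H\}=-\pi\mu\tilde l/2. \tag{S8}$$
Realize this draw as a measurable function of $(\tilde l,\tilde H,\zeta)$. Let $H$ be $\tilde H$ with $\tilde x$ replaced by $x$. For each $\vartheta$, this defines a function of $S$. Since $\nu\le p$, it leaves the coordinates $W$ unchanged.

We verify the conditions for every $\vartheta$. The second branch contributes at most $\nu\pi=\delta^2/2$ to $\|H-\tilde H\|^2$. The first contributes zero for $\mathcal R$, and at most $Ca^{\nu+2}\le\delta^2/2$ for $\mathcal R_+$. The density of $H$ is at most $2+2\pi/\mathrm{vol}(\mathcal C)\le4$ for small $\delta_0$. For $\mathcal R_+$, it is also at least $1-\pi$. Finally, $l$ is independent of $H$ on the first branch, and conditioning on the branch gives $E\operatorname{Var}(l\mid H)\ge(1-\pi)/4$.

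**The calibration term: two outcome models.** The function $G$ is a trigonometric polynomial,
$$G(x)=\sum_{|j|\le k+1}c_je^{ij\omega u(x)}.$$
The absolute coefficients of $\mathrm{Ch}_k$ sum to at most $3^k$, and $1/\sin\omega\le Ck$. Thus $\Lambda=\sum_j|c_j|\le(Ck)^{k+1}$. The real function
$$g_0(x)=\sum_jc_j\,e^{j^2\omega^2/(2\nu)}e^{ij\omega u(x)}$$
satisfies $|g_0|\le2\Lambda$ and $\gamma_1*g_0=G$. Compare the model $(\beta_0,g^*)=(0,0)$ with
$$\beta_0=\frac{\pi\mu}{16\Lambda},\qquad g^*(v)=\frac{g_0(v_1,\dots,v_\nu)}{8\Lambda}.$$
Since $\mu\le\Lambda$, we have $|\beta_0|+\sup|g^*|\le1/2$. Assumption 1(c) holds because $\sigma\le1$.

The EVS laws under the two outcome models are identical. Under the second model,
$$r=\{\pi\mu\tilde l/2+G(x)\}/(8\Lambda).$$
By Eq. (S8), its prior average is zero for each $S$. The averaged MS laws are therefore identical as well. By Eq. (S7), the minimax risk is at least
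$$\frac{\pi\mu}{64\Lambda}\ge\frac1{16\Lambda}\ge e^{-Ck\log k}.$$
For $\mathcal R$, we have $k\log k\le CL\log L$. For $\mathcal R_+$, we have $k\log k\le C\delta^{-1/(\nu+2)}L^2$. This completes the proof of Theorem 2. ∎

### S5. Proof of Theorem 3

Let $\Delta_k$ be the quantity in Lemma 3 for the instrument $\psi_k$. By Markov's inequality and a union bound, with probability at least $1-\sum_k\alpha/(2k^2)\ge1-\alpha$,
$$\Delta_k\le C\alpha^{-1}k^{2\nu+2}n^{-1/2}\qquad\text{for all }k\le k_n.$$
Whatever the accuracy of the calibration, Eq. (3), Lemma 1 and $|\psi_k|\le Ck^\nu$ give
$$|D(\psi_k;\beta_0,g^\circ)|\le Ck^\nu(\varepsilon_k+\rho).$$
For large $C_0$, it follows that $\beta_0\in I$ on this event.

On the same event, for every $t\in I$ and $k\le k_n$ there is $g\in\mathcal G_k$ with $|D(\psi_k;t,g)|\le3\lambda_k$. If $\delta\le c_0b_k$, Lemma 4 gives $|t-\beta_0|\le C\Gamma_k^2\lambda_k$. ∎
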